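# A Newton Method for Inverse Singular Value Problems with a Radius of Convergence Independent of the Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chu's Cayley transform method for the inverse singular value problem converges quadratically near a solution with nonsingular Jacobian, provided the prescribed singular values are positive and distinct. The admissible error in the initial singular vectors, however, can tend to zero as two of these values approach each other. A modified lifting step is proposed which removes this dependence. Suppose that, at a solution, the given affine family makes a positive angle, with sine $1/\kappa$, with the manifold of matrices having the prescribed singular values. The method is proved to converge whenever the initial singular vector matrices are within $1/(100\kappa)$ of those of the solution in the Frobenius norm. This holds in all dimensions and for all prescribed values, whether clustered, multiple or zero. The error is at least halved in every step, the rate is ultimately quadratic, and $O(n\log\log(1/\epsilon))$ steps reduce the error by a factor $\epsilon$, where $n$ is the number of singular values and the implied constant is absolute. The radius is optimal up to an absolute factor.

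## 1. Introduction.

Newton methods for constructing a matrix from spectral data have been studied extensively since the work of Friedland, Nocedal and Overton [7]. Chu [5] carried one of their methods over to the following problem:

> **(ISVP)** Let $B_0,\ldots,B_n\in R^{m\times n}$, $m\ge n$, and $\sigma_1^*\ge\ldots\ge\sigma_n^*\ge0$ be given. Determine $c\in R^n$ for which
> $$B(c):=B_0+c_1B_1+\ldots+c_nB_n \tag{1}$$
> has the singular values $\sigma_1^*,\ldots,\sigma_n^*$.

Throughout, $B_1,\ldots,B_n$ are linearly independent, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $\mathcal O(n)$ is the orthogonal group. We put $\Sigma:=\mathrm{diag}\{\sigma_1^*,\ldots,\sigma_n^*\}\in R^{m\times n}$ and leave aside the trivial case $\Sigma=0$. A solution $c^*$ corresponds to a common point $B(c^*)=\hat U\Sigma\hat V^T$ of

$$\mathcal M_s(\Sigma):=\{U\Sigma V^T\mid U\in\mathcal O(m),\,V\in\mathcal O(n)\}\quad\text{and}\quad\mathcal B:=\{B(c)\mid c\in R^n\}. \tag{2}$$

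Chu's method updates a pair $(U^{(\nu)},V^{(\nu)})$ of orthogonal matrices. His main result [5, Theorem 4.2] is that the error $(U^{(\nu)}-\hat U,V^{(\nu)}-\hat V)$ decreases quadratically if the $\sigma_i^*$ are positive and distinct and the Jacobian is nonsingular. The proof was re-examined in [2, 4], where the quadratic rate is established in the root sense.

Much has been added since. Multiple singular values are treated in [12], and multiple and zero ones in [14]; see also [1] for eigenvalues. The Ulm-like method [13] avoids solving Jacobian equations. Two-step methods attain a cubic root rate for positive singular values, distinct [6] or multiple [10]. The global algorithm of Yu, Wang, Shen and Li [15] has stationary accumulation points, and converges quadratically if one of them is a solution with nonsingular Jacobian. Zheng and Chen [16] obtain local quadratic convergence for any clean intersection of a manifold with an affine subspace.

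As far as we know, none of these results provides a neighborhood of convergence that survives when distinct singular values move together. The constants involve the reciprocal of the smallest gap (see, for instance, the proof of [6, Lemma 3.6]) or the curvature of the manifold, which becomes unbounded in the same limit. For Chu's method the difficulty is real. In Section 7 we exhibit uniformly well conditioned problems with a gap $2\delta$ for which it breaks down from an initial error smaller than $2\sqrt\delta$.

In this paper we remove the gaps from the radius of convergence. Let $1/\kappa$ be the sine of the smallest angle between $\mathcal B$ and the tangent space of $\mathcal M_s(\Sigma)$ at $B(c^*)$. Our only assumption on $c^*$ is that $\kappa<\infty$. This holds, in particular, if the Jacobian is nonsingular for one singular value decomposition of $B(c^*)$. We modify Chu's lifting step and prove in Theorem 4.4 that the iteration converges to $c^*$ whenever

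$$\|(U^{(0)}-\hat U,\,V^{(0)}-\hat V)\|\le\frac1{100\kappa}. \tag{3}$$

The speed is uniform as well. Under (3) the error $\|U^{(\nu)}\Sigma V^{(\nu)T}-B(c^*)\|$ is at least halved in each step, and it is reduced by the factor $2^{-b}$ once

$$\nu\ge(8n+1)\Big(3+\log_2\Big(1+\frac b{8n+1}\Big)\Big).$$

No method started from $(U^{(0)},V^{(0)})$ can guarantee convergence to $c^*$ with $\pi/(2\kappa)$ on the right of (3). We do not raise the asymptotic order, which remains two, and the constant in our one-step quadratic estimate still contains the smallest nonzero gap. What is new is that the radius, the contraction factor and the iteration bound do not.

Several ingredients have precedents. Small denominators are discarded in [7], and Ogita and Aishima [11] use a threshold computed from the residual to refine the eigenvectors of a given matrix. Drawing poorly determined components back to the initial guess is the idea of Bakushinskii's iteratively regularized Gauss–Newton method [3]. The second inequality in (21) below is a tangential cone condition in the sense of [8].

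Section 2 rewrites Chu's step in a convenient form. The new iteration is described in Section 3 and analyzed in Section 4. Section 5 explains how (3) can be met from an approximation of $c^*$, and Section 6 deals with data for which no exact solution need exist. Two examples are worked out in Section 7. All statements refer to exact arithmetic.

## 2. The Tangent Equation.

It is convenient to work with symmetric matrices of order $m+n$. For $M\in R^{m\times n}$ we write

$$M^\sharp:=\begin{bmatrix}0&M\\M^T&0\end{bmatrix},\qquad S:=\Sigma^\sharp,\qquad A(c):=B(c)^\sharp. \tag{4}$$

Thus $\|M^\sharp\|=\sqrt2\|M\|$. Let $\mathcal P$ be the space of all $M^\sharp$, and $\mathcal K$ the space of all $\mathrm{diag}\{H,K\}$ with $H\in R^{m\times m}$ and $K\in R^{n\times n}$ skew-symmetric. A *frame* is a matrix $Q=\mathrm{diag}\{U,V\}$ with $(U,V)\in\mathcal O(m)\times\mathcal O(n)$. It satisfies $QSQ^T=(U\Sigma V^T)^\sharp$. If $\hat QS\hat Q^T=A(c^*)$, we call $\hat Q$ a *frame of the solution* $c^*$. The left side of (3) is $\|Q^{(0)}-\hat Q\|$.

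On all square matrices of order $m+n$ define

$$TX:=XS-SX. \tag{5}$$

The eigenvalues $\lambda_i$ of $S$ are the numbers $\pm\sigma_i^*$, together with $0$ if $m>n$. If $x_i$ are orthonormal eigenvectors, then $T(x_ix_j^T)=(\lambda_j-\lambda_i)x_ix_j^T$. Hence $T$ is self-adjoint. We denote the set of its positive eigenvalues by $\mathcal D$, and put $\gamma:=\min\mathcal D$. An interval $(a,g)$ with $0\le a<g$ is called *free* if it does not meet $\mathcal D$.

By the *frequencies* of $X$ we mean the eigenvalues of $T$ in whose eigenspaces $X$ has a nonzero component. Since
$$T(XY)=(TX)Y+X(TY),\qquad T(X^T)=-(TX)^T,$$
every frequency of $XY$ is the sum of a frequency of $X$ and one of $Y$, and transposition changes the signs of the frequencies.

Block multiplication shows that $T\mathcal K\subset\mathcal P$ and $T\mathcal P\subset\mathcal K$. The tangent space of $\mathcal M_s(\Sigma)$ at $\Sigma$ corresponds to $T\mathcal K$. Given a frame $Q$, Chu's method solves

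$$TZ=Q^TA(c)Q-S \tag{6}$$

for $c\in R^n$ and $Z\in\mathcal K$, and replaces $Q$ by $Q\,C(Z)$, where

$$C(Z):=(I+Z/2)(I-Z/2)^{-1}. \tag{7}$$

(Our $Z$ is the negative of the pair $(\tilde H,\tilde K)$ in [5].) If the right side of (6) is $M^\sharp$ and $Z=\mathrm{diag}\{H,K\}$, then (6) reads $H\Sigma-\Sigma K=M$, that is,

$$0=M_{ii},\qquad 1\le i\le n, \tag{8}$$
$$(\sigma_j^*-\sigma_i^*)(H_{ij}+K_{ij})=M_{ij}+M_{ji},\qquad 1\le i<j\le n, \tag{9}$$
$$(\sigma_j^*+\sigma_i^*)(H_{ij}-K_{ij})=M_{ij}-M_{ji},\qquad 1\le i<j\le n, \tag{10}$$
$$\sigma_j^*H_{ij}=M_{ij},\qquad 1\le j\le n<i\le m. \tag{11}$$

Here (8) is a linear system for $c$. Its matrix is the Jacobian $J_{ik}:=u_i^TB_kv_i$, where $u_i$ and $v_i$ are the columns of $U$ and $V$. The entries $H_{ij}$ with $i,j>n$ do not occur, and Chu sets them to zero.

For $t>0$ let $\Pi_t$ be the orthogonal projection onto the matrices whose frequencies lie in $(-t,t)$, and let $\Gamma$ be the orthogonal projection onto $\ker T$. Let $T_t^\dagger$ be the inverse of $T$ on the range of $I-\Pi_t$ and zero on the range of $\Pi_t$. The operators $\Pi_t$ and $\Gamma$ are even polynomials in $T$, and $T_t^\dagger$ is an odd one. So the first two preserve $\mathcal P$ and $\mathcal K$, and $T_t^\dagger\mathcal P\subset\mathcal K$.

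These operators are easy to apply. The right sides of (8)–(11) are orthogonal coordinates on $\mathcal P$. The unknowns $H_{ij}\pm K_{ij}$ and $H_{ij}$ in (9)–(11), together with the $H_{ij}$ for $n<i<j$, are orthogonal coordinates on $\mathcal K$. Assign to each coordinate a *denominator*, namely the modulus of the coefficient in its equation, taken to be zero for $M_{ii}$ and for $H_{ij}$ with $i,j>n$. Then $\Pi_t$ keeps the coordinates with denominator less than $t$, and $\Gamma$ keeps those with denominator zero. The operator $T_t^\dagger$ solves those of (9)–(11) whose denominator is at least $t$.

Finally, with $\mathcal L:=\mathrm{span}\{B_1^\sharp,\ldots,B_n^\sharp\}$, we define $\kappa(Q)\in[1,\infty]$ by

$$\frac1{\kappa(Q)}:=\min\{\|\Gamma(Q^TXQ)\|\mid X\in\mathcal L,\ \|X\|=1\}. \tag{12}$$

Since $\Gamma\mathcal P$ is the orthogonal complement of $T\mathcal K$ in $\mathcal P$, this is the sine of the smallest angle between $\mathcal B$ and the tangent space at $U\Sigma V^T$. In particular, all frames of a solution give the same value. Because $\Gamma$ keeps the coordinates $M_{ii}$, nonsingularity of $J$ implies $\kappa(Q)<\infty$. If $B_1,\ldots,B_n$ are orthonormal, then $\kappa(Q)\le\|J^{-1}\|_2$, with equality for positive and distinct singular values. From $\|Q^TXQ-\hat Q^TX\hat Q\|\le2\|Q-\hat Q\|\,\|X\|$ we get, for any two frames,

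$$\Big|\frac1{\kappa(Q)}-\frac1{\kappa(\hat Q)}\Big|\le2\|Q-\hat Q\|. \tag{13}$$

## 3. An Iterative Approach for Arbitrary Singular Values.

An equation in (9)–(11) whose denominator is small compared with the current residual gives no reliable information, so we postpone solving it. For an inverse problem a further issue arises. Small errors in the postponed coordinates may add up over many steps. Such a drift hardly changes $U\Sigma V^T$, but it does change the Jacobian. We prevent it by returning the postponed coordinates to those of the initial frame.

Write $\mathrm{skew}\,X:=(X-X^T)/2$. Given a frame $Q^{(0)}$ with $\kappa(Q^{(0)})<\infty$, compute once

$$\tau:=\frac1{9\,\kappa(Q^{(0)})}. \tag{14}$$

For $\nu=0,1,\ldots$ put $Q:=Q^{(\nu)}$ and carry out the following steps.

(a) Let $c^{(\nu+1)}$ solve the linear least squares problem
$$\min_{c\in R^n}\|\Gamma(Q^TA(c)Q-S)\|. \tag{15}$$

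(b) Form
$$W:=Q^TA(c^{(\nu+1)})Q-S,\qquad t:=\|W\|/\tau. \tag{16}$$
If $W=0$, then $c^{(\nu+1)}$ is a solution, and we regard all later iterates as unchanged.

(c) Form the two elements of $\mathcal K$
$$Z:=T_t^\dagger W,\qquad Z':=\Pi_t\,\mathrm{skew}(Q^TQ^{(0)}). \tag{17}$$

(d) Lift by
$$Q^{(\nu+1)}:=Q\,C(Z)\,C(Z'). \tag{18}$$

The two factors in (18) are kept apart because $Z'$ need not be as small as the residual. Applied separately, it moves the point on the manifold by at most $\|TZ'\|$.

For positive and distinct singular values, (15) is the system (8). The additional work per step is then the product $Q^TQ^{(0)}$ and a second Cayley transform. If moreover $t\le\gamma$, then $Z$ is Chu's correction and $C(Z')$ only rotates the last $m-n$ columns of $U$. So in the setting of [5, Theorem 4.2] a convergent run eventually takes Chu's steps, up to this immaterial rotation.

## 4. Uniform Convergence.

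We begin with three lemmas. In the first two, remainders are bounded in terms of commutators with $S$, and $\|S\|$ never appears.

LEMMA 4.1. *If $Z$ is skew-symmetric and $R=C(Z)$, then*
$$\|R-I\|\le\|Z\|,\qquad\|R-I-Z\|\le\tfrac12\|Z\|^2, \tag{19}$$
$$\|RSR^T-S\|\le\|TZ\|,\qquad\|RSR^T-S-TZ\|\le\|Z\|\,\|TZ\|. \tag{20}$$

*Proof.* The matrix $\Phi:=(I-Z/2)^{-1}$ satisfies $\|\Phi\|_2\le1$ and $\Phi-I=\Phi Z/2$. Now (19) follows from $R-I=\Phi Z$. Moreover,
$$RSR^T-S=\Phi\big[(I+\tfrac Z2)S(I-\tfrac Z2)-(I-\tfrac Z2)S(I+\tfrac Z2)\big]\Phi^T=\Phi(TZ)\Phi^T.$$
This differs from $TZ$ by $(\Phi-I)(TZ)\Phi^T+(TZ)(\Phi-I)^T$, which gives (20). □

LEMMA 4.2. *Let $P=I+F$ be orthogonal. Put $Y:=\mathrm{skew}\,P$, $D:=PSP^T-S$, $\theta:=\|F\|$ and $r:=\|D\|$. Then, for every $t>0$,*
$$\|F-Y\|\le\tfrac12\theta^2,\qquad\|D-TY\|\le\theta r, \tag{21}$$
$$\|\Gamma D\|\le\theta r,\qquad\|\Pi_tD\|\le t\theta+\theta r. \tag{22}$$
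*If $(a,g)$ is free, $g>2a$ and $a<t\le g$, then also*
$$\|\Gamma D\|\le a\theta^2+\frac{r^2}g,\qquad\|\Pi_tD\|\le a\theta+\frac{r^2}g. \tag{23}$$

*Proof.* Orthogonality gives $F-Y=(F+F^T)/2=-F^TF/2$. Next, $TF=TP=DP=D+DF$. Hence $\|TF\|=r$ and
$$TY=\tfrac12\big(TF+(TF)^T\big)=D+\tfrac12(DF+F^TD).$$
This proves (21). Since $\Gamma TY=0$ and $\|\Pi_tTY\|\le t\|Y\|\le t\theta$, we obtain (22).

For (23), split $F=F_1+F_2$ with $F_1:=\Pi_tF$. As $(a,g)$ is free, $\Pi_t$ keeps exactly the frequencies of modulus at most $a$, and those of $F_2$ have modulus at least $g$. Therefore
$$\|TF_1\|\le a\theta,\qquad\|TF_2\|\le r,\qquad\|F_2\|\le r/g.$$
We expand
$$D=(TF)P^T=(TF_1)P^T+(TF_2)(I+F_1^T)+(TF_2)F_2^T.$$
The frequencies of the middle term have modulus at least $g-a>a$, so both $\Pi_t$ and $\Gamma$ annihilate it. The last term has norm at most $r^2/g$. The first has norm at most $a\theta$. Its image under $\Gamma$ equals $\Gamma((TF_1)F^T)$, which has norm at most $a\theta^2$. □

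The third lemma describes one lifting.

LEMMA 4.3. *Let $0<\tau\le1/8$, and let $Q^{(0)},Q,\hat Q$ be frames with*
$$\|Q^{(0)}-\hat Q\|\le\tau/10,\qquad\|Q-\hat Q\|\le\tau/8.$$
*Use the notation of Lemma 4.2 for $P:=Q^T\hat Q$. Suppose that $r>0$ and that $W\in\mathcal P$ satisfies $e:=\|W-D\|\le r/40$. Put $t:=\|W\|/\tau$, define $Z,Z'$ by (17), and let*
$$Q^+:=QC(Z)C(Z'),\qquad r^+:=\|Q^+SQ^{+T}-\hat QS\hat Q^T\|.$$
*Then $\|Z'\|\le0.225\,\tau$, $\|Q^+-\hat Q\|\le\tau/8$, and*
$$r^+\le\|TZ'\|+\|Z\|\,\|W\|+\|\Pi_tD\|+e\le0.43\,r. \tag{24}$$

*Proof.* We have $\theta=\|Q-\hat Q\|\le\tau/8\le1/64$, and $w:=\|W\|$ satisfies
$$\tfrac{39}{40}r\le w\le\tfrac{41}{40}r. \tag{25}$$
By (21), $\|W-TY\|\le(\frac1{40}+\frac1{64})r\le w/24$. Consequently
$$\|Z-(I-\Pi_t)Y\|=\|T_t^\dagger(W-TY)\|\le\frac w{24t}=\frac\tau{24}. \tag{26}$$
On the other hand,
$$\|Z'-\Pi_tY\|=\|\Pi_t\,\mathrm{skew}(Q^T(Q^{(0)}-\hat Q))\|\le\frac\tau{10}. \tag{27}$$
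As $\|Y\|\le\tau/8$, it follows that $\|Z\|\le\tau/6$ and $\|Z'\|\le0.225\,\tau$. The two differences in (26) and (27) lie in orthogonal subspaces, so
$$\|Z+Z'-Y\|\le\tau\sqrt{24^{-2}+10^{-2}}=\tfrac{13}{120}\tau.$$

Put $R:=C(Z)$ and $R':=C(Z')$. By (19), the matrix
$$RR'-I-Z-Z'=(R-I-Z)+(R'-I-Z')+(R-I)(R'-I)$$
has norm at most $\frac12(\|Z\|+\|Z'\|)^2\le0.08\,\tau^2$. Together with (21) and $\tau\le1/8$, this yields
$$\|Q^+-\hat Q\|=\|RR'-P\|\le\tfrac{13}{120}\tau+0.08\,\tau^2+\tfrac1{128}\tau^2\le0.12\,\tau<\tau/8.$$

Finally, $r^+$ is the norm of
$$RR'SR'^TR^T-S-D=R(R'SR'^T-S)R^T+(RSR^T-S-TZ)+(TZ-D).$$
Here $TZ=(I-\Pi_t)W$, so that $\|TZ\|\le w$ and $TZ-D=(I-\Pi_t)(W-D)-\Pi_tD$. The first inequality in (24) now follows from (20). For the second we use $\|TZ'\|\le t\|Z'\|\le0.225\,w$ and $\|Z\|\le1/48$, as well as $\|\Pi_tD\|\le w/8+r/64$ from (22). By (25), the sum in (24) is at most
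$$\big(0.225+\tfrac1{48}+\tfrac18\big)\tfrac{41}{40}r+\tfrac1{64}r+\tfrac1{40}r<0.43\,r.\qquad\square$$

At stage $\nu$ we measure the error by

$$r_\nu:=\|Q^{(\nu)}SQ^{(\nu)T}-\hat QS\hat Q^T\|=\sqrt2\,\|U^{(\nu)}\Sigma V^{(\nu)T}-\hat U\Sigma\hat V^T\|. \tag{28}$$

Let $p-1$ be the number of dyadic intervals $(2^j,2^{j+1}]$, $j$ an integer, that meet $\mathcal D$. Thus $p$ counts the scales on which gaps occur, regardless of how small they are.

THEOREM 4.4. *Let $c^*$ be a solution of the (ISVP) with a frame $\hat Q$, and suppose that $\kappa:=\kappa(\hat Q)<\infty$. If*
$$\|Q^{(0)}-\hat Q\|\le\frac1{100\kappa}, \tag{29}$$
*then the iteration (14)–(18) is well defined and $c^{(\nu)}\to c^*$. For every $\nu\ge0$,*
$$r_{\nu+1}\le\tfrac12r_\nu,\qquad\|A(c^{(\nu+1)})-A(c^*)\|\le\tfrac1{62}r_\nu, \tag{30}$$
$$r_{\nu+1}\le\frac{5\kappa}\gamma\,r_\nu^2. \tag{31}$$
*Furthermore, $p\le8n+1$, and for every $b>0$,*
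$$r_\nu\le2^{-b}r_0\quad\text{whenever}\quad\nu\ge p\Big(3+\log_2\Big(1+\frac bp\Big)\Big). \tag{32}$$

*Proof.* By (13) and (29), $1/\kappa(Q^{(0)})$ lies between $0.98/\kappa$ and $1.02/\kappa$. Hence
$$\frac1{10\kappa}\le\tau\le\frac1{8\kappa}\le\frac18,\qquad\|Q^{(0)}-\hat Q\|\le\frac\tau{10}. \tag{33}$$

We first prove (30), by an induction with the hypothesis $\|Q^{(\nu)}-\hat Q\|\le\tau/8$. Put $Q:=Q^{(\nu)}$ and use the notation of Lemma 4.3, so that $r=r_\nu$ and $\kappa\theta\le1/64$. By (13), $\kappa(Q)\le32\kappa/31$. Thus (15) has a unique solution. Because
$$Q^TA(c)Q-S=D+Q^T(A(c)-A(c^*))Q,$$
the matrix $\Gamma(W-D)$ is the orthogonal projection of $-\Gamma D$ onto $\Gamma(Q^T\mathcal LQ)$. From (12) and (22) we conclude that
$$e=\|A(c^{(\nu+1)})-A(c^*)\|\le\tfrac{32}{31}\kappa\|\Gamma D\|\le\frac r{62}. \tag{34}$$
In particular $W=0$ if and only if $r=0$. In that case $c^{(\nu+1)}=c^*$ and all later errors vanish. Otherwise Lemma 4.3 applies, which completes the induction and proves (30).

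Next we claim that, for every free interval $(a,g)$,
$$r_{\nu+1}\le\frac12\Big(\tau a+\frac{r_\nu^2}{\tau g}\Big). \tag{35}$$
We may assume $r>0$. In three cases the claim follows from $r^+\le0.43\,r$ and (25). If $g\le2a$, the right side of (35) is at least $r\sqrt{a/g}\ge r/\sqrt2$. If $t\le a$, then $r^+\le w/2=\tau t/2\le\tau a/2$. If $t>g$, then $r^+\le0.43\,rw/(\tau g)\le r^2/(2\tau g)$.

In the remaining case $g>2a$ and $a<t\le g$. Then $\|TZ'\|\le a\|Z'\|$ and $\|Z\|\le w/g$, and (23) is available. Substituting it into (24) and (34), we find
$$r^+\le0.225\,\tau a+\frac{w^2}g+\Big(a\theta+\frac{r^2}g\Big)+\frac{32}{31}\kappa\Big(a\theta^2+\frac{r^2}g\Big)\le0.36\,\tau a+3.1\,\kappa\frac{r^2}g.$$
Since $\kappa\le1/(8\tau)$, (35) is proved. The choice $(a,g)=(0,\gamma)$ and (33) give (31).

To prove (32), we count the indices $\nu$ for which $x_\nu:=r_\nu/\tau$ lies in $(2^{-b}x_0,x_0]$. By (30) a dyadic interval contains at most one $x_\nu$. So the dyadic intervals meeting $\mathcal D$ account for at most $p-1$ indices. Removing them from $(2^{-b}x_0,x_0]$ leaves at most $p$ intervals $(a,g]$, each with $(a,g)$ free. Their logarithmic lengths $\ell:=\log_2(g/a)$ have sum at most $b$.

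If $x_\nu$ and $x_{\nu+1}$ lie in the same interval $(a,g]$, then by (35)
$$2x_{\nu+1}\le a+x_\nu^2/g<x_{\nu+1}+x_\nu^2/g.$$
With (30), this shows that $y_\nu:=\log_2(g/x_\nu)\ge0$ satisfies $y_{\nu+1}\ge\max\{2y_\nu,y_\nu+1\}$. If the interval contains $k\ge2$ iterates, the last of them has $2^{k-2}\le y_\nu<\ell$. In every case, therefore, $k\le2+\log_2(1+\ell)$. By the concavity of the logarithm, the total count is at most
$$p-1+p\big(2+\log_2(1+b/p)\big).$$
As the $r_\nu$ decrease, (32) follows.

It remains to bound $p$. Let $g_1,\ldots,g_h$, with $h\le2n$, be the gaps between neighboring distinct eigenvalues of $S$. An element of $\mathcal D\cap(2^j,2^{j+1}]$ is a sum of some of these gaps, each at most $2^{j+1}$. So for each of the $p-1$ relevant values of $j$,
$$1<2^{-j}\sum_{i:\,g_i\le2^{j+1}}g_i.$$
Summing over $j$, we obtain
$$p-1\le\sum_{i=1}^hg_i\sum_{j:\,2^{j+1}\ge g_i}2^{-j}\le4h\le8n.\qquad\square$$

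The bound in (32) increases with $p$, so $p$ may be replaced by $8n+1$. This is the form quoted in the Introduction.

We add that the proof does not use the fact that there are exactly $n$ parameters. It also applies to the symmetric inverse eigenvalue problem, and so to the corresponding modification of Method III in [7]. One takes for $S$ the diagonal matrix of prescribed eigenvalues, for the frames all of $\mathcal O(n)$, and for $\mathcal P$ and $\mathcal K$ the symmetric and the skew-symmetric matrices.

## 5. Starting Values.

Like [5, Theorem 4.2], our theorem is stated in terms of the initial singular vectors. If only an approximation of $c^*$ is known, it determines the singular subspaces of well separated clusters, but not the vectors inside a cluster. We now show that the missing information can be supplied by a number of trials that does not depend on how tight the clusters are.

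For $g>0$, divide the eigenvalues of $S$ into clusters by cutting at every gap of length at least $g$. Let $E_i$ be the spectral projections of the clusters, and let $\mathcal G_g$ be the group of frames commuting with every $E_i$. The use of a polar factor in the next lemma is standard; compare [6, 11].

LEMMA 5.1. *If $\bar Q$ and $\hat Q$ are frames and $\bar r:=\|\bar QS\bar Q^T-\hat QS\hat Q^T\|<g$, then $\|\bar QO-\hat Q\|\le2\bar r/g$ for some $O\in\mathcal G_g$.*

*Proof.* Let $P:=\bar Q^T\hat Q$ and $P_1:=\sum_iE_iPE_i$. We have $\|TP\|=\bar r$, and $T$ acts separately on the blocks $E_iPE_j$. For $i\ne j$ their frequencies have modulus at least $g$. Hence $\|P-P_1\|\le\bar r/g<1$, and $P_1$ is nonsingular.

The matrix $\Theta:=\mathrm{diag}\{I_m,-I_n\}$ commutes with $P$. Since $\Theta S\Theta=-S$, conjugation by $\Theta$ permutes the $E_i$. So $P_1$ commutes with $\Theta$ and with every $E_i$, and the same is true of $O:=P_1(P_1^TP_1)^{-1/2}$. That is, $O\in\mathcal G_g$. The polar factor of a matrix is a nearest orthogonal matrix to it in the Frobenius norm [9, Section 7.4]. Therefore $\|O-P\|\le2\|P-P_1\|$. □

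THEOREM 5.2. *Let $c^*$ be a solution with $\kappa<\infty$. Let $\bar Q$ be the frame of any singular value decomposition of $B(c^{(0)})$, in decreasing order, and put $\Delta:=\|B(c^{(0)})-B(c^*)\|$.*

*(a) If $\Delta\le\gamma/(600\kappa)$, then Theorem 4.4 applies to $Q^{(0)}=\bar Q$.*

*(b) Suppose that $\sigma_n^*\ge g>0$ and that at most $q$ of the differences $\sigma_i^*-\sigma_{i+1}^*$ are less than $g$. There is a set $\mathcal N$ of at most*
$$(1+800\kappa\sqrt q)^{q^2+3q} \tag{36}$$
*frames, depending only on $\Sigma$, $g$ and $\kappa$, with the following property. If $\Delta\le g/(1200\kappa)$, then Theorem 4.4 applies to $Q^{(0)}=\bar QO$ for some $O\in\mathcal N$.*

*Proof.* By Mirsky's inequality [9, Section 7.4], the ordered vectors of singular values of two matrices differ in the Euclidean norm by at most the Frobenius distance of the matrices. Hence $\bar r\le2\sqrt2\Delta\le3\Delta$.

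For (a), apply Lemma 5.1 with $g=\gamma$. Then $O$ commutes with $S$, so $\hat QO^T$ is a frame of $c^*$. Its distance from $\bar Q$ is at most $6\Delta/\gamma\le1/(100\kappa)$.

In (b), the lemma gives $\|\bar QO-\hat Q\|\le1/(200\kappa)$. The clusters are groups $I$ of prescribed values, their negatives, and $\{0\}$ if $m>n$. The invariant subspace of $S$ belonging to $I$ is spanned by the vectors $(e_i^T,e_i^T)^T$, $i\in I$. Hence $O=\mathrm{diag}\{U,V\}$, where $V$ has one orthogonal diagonal block $O_I$ for each group and $U=\mathrm{diag}\{V,O_0\}$.

The factors of $O$ given by $O_0$ and by the groups with $|I|=1$ commute with $S$. After replacing $\hat Q$ by another frame of $c^*$, we may take these blocks to be identities. The other groups satisfy $\sum|I|\le2q$ and $\sum|I|^2\le q^2+3q$. The frames of this restricted form thus lie in a ball of radius $2\sqrt q$ in an affine space of dimension at most $q^2+3q$. Let $\mathcal N$ be a maximal subset of them with mutual distances at least $1/(200\kappa)$. Comparison of volumes gives (36). By maximality some member of $\mathcal N$ is within $1/(200\kappa)$ of $O$, and (29) follows. □

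Some dependence on $q$ is unavoidable. Take $m=n$ and $B(c)=\mathrm{diag}\{c_1,\ldots,c_n\}$, and prescribe distinct positive values of which $q+1$ lie in an arbitrarily short interval. Permuting these gives $(q+1)!$ solutions, arbitrarily close to each other and all with $\kappa=1$. Any set $\mathcal N$ with the property in (b) must then have at least $(q+1)!$ members.

## 6. Inexact Data.

With multiple or zero singular values the (ISVP) is typically overdetermined [5, Sections 5 and 6], and a small error in the data may leave it without a solution. The radius and the contraction factor persist down to the level of that error.

THEOREM 6.1. *Let $\eta>0$, and suppose that a vector $c^*$ and a frame $\hat Q$ satisfy $\|A(c^*)-\hat QS\hat Q^T\|\le\eta$ and $\kappa:=\kappa(\hat Q)<\infty$. Assume (29), and stop the iteration at the first $\nu$ for which $\|W\|\le260\kappa\eta$. Then the iteration is well defined and stops, either with $\nu=0$ or with $\nu\le\log_2(r_0/(\kappa\eta))$, and*
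$$\|A(c^{(\nu+1)})-A(c^*)\|\le6\kappa\eta. \tag{37}$$

*Proof.* The bounds (33) are unchanged. Consider a step with $\|Q-\hat Q\|\le\tau/8$. Now $Q^TA(c^*)Q-S$ differs from $D$ by at most $\eta$ in norm, and the argument for (34) gives
$$\|A(c^{(\nu+1)})-A(c^*)\|\le\frac r{62}+1.04\,\kappa\eta,\qquad e=\|W-D\|\le\frac r{62}+2.04\,\kappa\eta. \tag{38}$$

If $w>260\kappa\eta$, then $w\le r+e$ implies $r>250\kappa\eta$, and hence $e\le r/40$. By Lemma 4.3 the next frame is again within $\tau/8$ of $\hat Q$, and $r$ is at least halved. So if the test fails at stages $0,\ldots,\nu-1$, then $250\kappa\eta<2^{1-\nu}r_0$. This bounds the stopping index.

When $w\le260\kappa\eta$, the inequality $r\le w+e$ gives $r/62\le4.3\,\kappa\eta$, and (37) follows from (38). □

## 7. Examples.

Both examples can be computed in closed form. We use the matrices

$$\Omega_1:=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad\Omega_2:=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad G(\phi):=\begin{bmatrix}\cos\phi&-\sin\phi\\\sin\phi&\cos\phi\end{bmatrix}.$$

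The diagonal parts of $G(\phi)^T\Omega_1G(\phi)$ and $G(\phi)^T\Omega_2G(\phi)$ are $\Omega_1\cos2\phi$ and $\Omega_1\sin2\phi$, respectively. Rotating one pair of columns of both $U$ and $V$ through an angle $\phi$ moves a frame by $4|\sin(\phi/2)|\le2|\phi|$.

**Example 1 (The original method has no uniform radius)**

Let $m=n=4$, $0<\delta<1$, $\sigma^*=(6,4,2+\delta,2-\delta)^T$ and

$$B(c):=\mathrm{diag}\big\{(5+c_1)I+(1+c_2)\Omega_1,\ \ (2+c_3)I+(\delta+c_4)\Omega_1+c_2\Omega_2\big\}. \tag{39}$$

Then $c^*=0$ is a solution with frame $\hat Q=I$. The matrix $B(c)-B(0)$ has squared norm $2\|c\|^2+2c_2^2$, and its diagonal has squared norm $2\|c\|^2$. So $\kappa=\sqrt2$ for every $\delta$.

Start Chu's method from $U^{(0)}=V^{(0)}=\mathrm{diag}\{G(\phi),I\}$, where $0<\phi<\pi/4$ and
$$\sec2\phi=1+4\delta\tan(\pi/8).$$
Since $2\phi^2\le\sec2\phi-1<2\delta$, the initial error is less than $2\sqrt\delta$. The system (8) gives $c^{(1)}=(0,4\delta\tan(\pi/8),0,0)^T$. By (9) and (10), $H=K$ is block diagonal with
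$$H_{43}=\frac{c_2^{(1)}}{2\delta}=2\tan(\pi/8).$$
The second diagonal block of $U^{(1)}=V^{(1)}$ is therefore $G(\pi/4)$. The fourth column of the next Jacobian vanishes, and the second step is undefined.

The radius of convergence of the original method is thus at most $2\sqrt\delta$. By Theorem 4.4, that of the modified method is at least $1/(100\sqrt2)$ for every $\delta$.

**Example 2 (The radius is optimal)**

Let $m=n=2$, $0<\alpha\le\pi/2$, $\sigma^*=(3,1)^T$ and

$$B(c):=(2+c_1)I+c_2\Omega_1+\Omega_2\cos\alpha. \tag{40}$$

The vectors $c^\pm=(0,\pm\sin\alpha)^T$ are solutions, with $\hat U=\hat V=G(\pi/4\mp\alpha/2)$. At both of them $\kappa=1/\sin\alpha$, which can be any number in $[1,\infty)$. The frame $U^{(0)}=V^{(0)}=G(\pi/4)$ lies within
$$\alpha\le\frac\pi2\sin\alpha=\frac\pi{2\kappa}$$
of a frame of each solution. No sequence converges to both. So, for any method started from a frame, the constant $1/100$ in (29) cannot be raised to $\pi/2$.
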